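\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\  \rule{0.5em}{0.5em}\bigskip}

\begin{document}

\title{Sen's $\beta$ and Minimal Compromise\\ in Large Random Menus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I ask how much compromise between preferences is compatible with Sen's $\beta$ axiom once $\alpha$ is dropped. Alternatives come in finitely many kinds and are ranked by a fixed number $k$ of linear orders. The decision maker may use any rule that depends only on the kinds and rankings in the menu at hand. I draw $n$ alternatives with independent kinds and independent uniform rankings. If the rule satisfies $\beta$, then for almost all $n$, with probability close to one, it either picks a single alternative, or shortlists a category of kinds and vetoes only $O((\log n)^{k-1})$ members of the shortlist. At most $N^{1-1/k+o(1)}$ menu sizes up to $N$ are exceptions. Both exponents are optimal. Under Bordes' stronger axiom $\beta^+$ there are no exceptional sizes, the shortlist maximizes a weak order, and the number of vetoes is bounded in probability. With one kind and $k\ge2$ equally treated preferences, $\beta$ implies that, with probability tending to one, nothing at all is rejected.

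\medskip
\noindent \textbf{J.E.L. codes:} D01, D71.
\end{abstract}

\section{Introduction}

A decision maker (DM) maximizes a weak order exactly when her choices satisfy the axioms $\alpha$ and $\beta$ (Sen, 1971). When she has to reconcile several preferences, $\alpha$ is usually the one to go. It takes the blame for the impossibility theorems of social choice, whereas $\beta$ is regarded as fairly harmless (Sen, 1977). It is therefore natural to ask which ways of reconciling preferences remain if $\beta$ is kept on its own.

V\'{a}zquez Corte (2020), building on Manzini and Mariotti (2007), proposes one. A weak order forms a shortlist, and a linear order strikes out one of its members unless it has only one. He calls this a \emph{minimal compromise}, and shows that it satisfies $\beta$ and can violate $\alpha$. Its second stage does very little. One might expect more elaborate procedures to satisfy $\beta$ while narrowing a large menu down to a few finalists, or at least to its better half.

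In this paper I show that, on typical large menus, this is essentially impossible. I allow finitely many kinds of alternatives, a fixed number $k$ of linear orders, and any rule that depends only on these data within the menu. Menus are random, with independent uniform rankings. No efficiency, monotonicity or two-stage structure is assumed. My main result, Theorem 1, says that a rule satisfying $\beta$ typically does one of two things in a menu of size $n$. It chooses a single alternative, or it chooses a whole category of alternatives except for $O((\log n)^{k-1})$ of them. Thus the shortlist and the smallness of the veto both follow from the axiom.

There is one qualification. The conclusion can fail for some menu sizes, but for at most $N^{1-1/k+o(1)}$ sizes up to $N$. Theorem 2 shows that such sizes really occur, and that neither exponent can be lowered.

Two further results strengthen the hypothesis. The first condition in V\'{a}zquez Corte's characterization is the axiom $\beta^+$ of Bordes (1976). Under $\beta^+$ there are no exceptional sizes, the shortlist maximizes a weak order, and the number of vetoes is bounded in probability (Theorem 3). If instead there is one kind and the rule treats $k\geq2$ preferences equally, then $\beta$ makes it choose the entire menu with probability tending to one (Theorem 4).

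Earlier work on these axioms falls into three groups. Tyson (2008) and Brandt and Dong (2022) represent $\gamma$ and $\beta^+$ by preferences that become coarser as the menu grows. These representations hold menu by menu, and do not bound the size of choice sets. Holliday et al.\ (2022) prove that a weak form of $\gamma$ conflicts, at certain profiles, with weak forms of single-valuedness for anonymous and neutral voting methods. Finally, the top cycle of majority rule, which satisfies $\beta^+$, is known to be the whole menu in most large random profiles. Bell (1981) shows this for many voters. Berchenko and Liu (2026), following Sauermann (2022), obtain sharp rates for a fixed odd number of voters. Their results are the closest to mine, and are more precise for that rule. Mine cover all rules satisfying the axioms. In particular, $\beta$ is satisfied by every single-valued rule, so it does not tie the choice set to pairwise comparisons, and arguments about cycles are not available for Theorem 1.

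\section{Interpretation}

Think of a hiring committee with $k$ members. Each applicant belongs to a field, which is her kind, and each member ranks all applicants. The committee recommends a set of names. Axiom $\beta$ is a promise that two applicants who were recommended together will not be separated by the arrival of late applications.

The promise is harder to keep than it seems. It applies to every sub-pool of the final pool, and a large pool contains a great many copies of any small situation that produces a tie. These ties overlap, and they bind almost all applicants in a group of fields together. The committee must then take this group or leave it. If it leaves all such groups, it can name one person, or look for a few unusual applicants who are tied only to each other. The main step of the proof shows that the latter can succeed for only a vanishing share of pool sizes. Otherwise an unusual applicant would collect too many ties as the pool grows.

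\section{Model}

Fix $k\geq1$ and a finite nonempty set $\Theta$ of \emph{kinds}. A \emph{menu} is a finite nonempty set $A$, together with a kind for each of its members and linear orders $L_1,\dots,L_k$ on $A$. Subsets inherit the kinds and orders. One menu is a \emph{copy} of another if some bijection between them preserves kinds and orders. For $\Gamma\subseteq\Theta$, let $A[\Gamma]$ be the set of members of $A$ with kinds in $\Gamma$. If $R$ is a weak order on $\Theta$, let $\max(A,R)$ be the set of members whose kinds are $R$-best among those present in $A$.

\begin{definition}
\emph{A} rule \emph{$c$ assigns to every menu $A$ a nonempty set $c(A)\subseteq A$, and commutes with every bijection that preserves kinds and orders.}
\end{definition}

With one kind, a rule is a neutral social choice correspondence that satisfies the choice version of independence of irrelevant alternatives. Kinds allow any finite amount of further information, such as coarse preferences. I will refer to the following axioms.\medskip

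\noindent $\beta$: If $A\subseteq B$, $x,y\in c(A)$ and $y\in c(B)$, then $x\in c(B)$.\medskip

\noindent $\beta^+$: If $A\subseteq B$, $x\in c(A)$ and $y\in A\cap c(B)$, then $x\in c(B)$.\medskip

\noindent $\gamma$: For submenus $A,B$ of a menu, $c(A)\cap c(B)\subseteq c(A\cup B)$.\medskip

\noindent NBC: Within a menu, $x\in c(\{x,y\})$ and $y\in c(\{y,z\})$ imply $x\in c(\{x,z\})$.\medskip

\noindent Note that $\beta^+$ implies $\beta$.

\begin{example}
\emph{Let $k=1$ and fix a weak order $R$ on $\Theta$. Remove from $\max(A,R)$ its $L_1$-worst member, unless it has only one member. This is the minimal compromise of V\'{a}zquez Corte (2020). He shows that it satisfies all four axioms. $\blacktriangle$}
\end{example}

A \emph{direction} is one of the orders $L_i$ or its reverse. The alternatives of a menu have \emph{positions} $1,2,\dots$ in each direction. An alternative is \emph{$t$-extreme} if its position is at most $t$ in some direction.

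The \emph{random menu} $A_n$ consists of $n$ independent alternatives. Each alternative $x$ has a kind drawn from a fixed distribution $\pi$ with full support on $\Theta$. Independently, it has \emph{scores} $(x_1,\dots,x_k)$ that are uniform on $(0,1)^k$, and $L_i$ ranks by the $i$th score. The rankings thus follow the usual impartial culture. The rule does not observe scores.

Throughout, $a$ and $C$ are positive constants that may depend on $c$, $k$ and $\pi$, and may change from line to line. Logarithms are natural. ``With high probability'' means with probability tending to one as $n\to\infty$. Put
\[
m_i(x)=\min(x_i,1-x_i),\qquad \mu(x)=\min_i m_i(x),\qquad v(x)=\prod_i m_i(x),
\]
and $w(x)=v(x)/\mu(x)$. Call $x$ \emph{central} if $\mu(x)\geq1/3$, and \emph{deep} in $A_n$ if $v(x)\geq(\log n)^2/n$. The next three lemmas concern the random menu only.

\begin{lemma}
Let $n\geq2$.
\begin{enumerate}
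\item[(a)] For each $a>0$, $\mathbb{E}\,e^{-anv(x)}=O((\log n)^{k-1}/n)$.
\item[(b)] With high probability, every $x\in A_n$ has $w(x)\geq n^{-1+1/(2k)}$.
\item[(c)] Except with probability at most $2ku/t$, there are at most $t$ alternatives with $\mu(x)<u/n$, and each of them is $t$-extreme.
\end{enumerate}
\end{lemma}

\begin{proof}
The variable $2^kv(x)$ is a product of $k$ independent uniform variables, so it has density $(\log(1/s))^{k-1}/(k-1)!$ on $(0,1)$. Integration gives (a). It also gives $n\Pr(v(x)<n^{-1-1/(2k)})\to0$. Since $\mu\leq v^{1/k}$, we have $w\geq v^{1-1/k}$, and (b) follows.

The expected number of alternatives in (c) is at most $2ku$, so Markov's inequality bounds their number. If $x$ has a score within $u/n$ of an endpoint, then so does every alternative preceding $x$ in the corresponding direction. This proves (c).
\end{proof}

\begin{lemma}
Let $F$ be a possibly empty subset of a menu $Q$, and give its members scores consistent with their orders. Their $i$th scores cut $(0,1)$ into intervals, and $L_i$ assigns each member of $Q\setminus F$ to one of these. Suppose that every interval so used has length at least $\lambda_i$. Draw $m$ random alternatives. Except with probability at most
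\[
|Q|\exp(-a_Q\,m\,\lambda_1\cdots\lambda_k),\qquad a_Q=(3|Q|)^{-k}\min_\theta\pi(\theta),
\]
some of them extend $F$ to a copy of $Q$, and satisfy $m_i\geq\lambda_i/3$ for all $i$.
\end{lemma}

\begin{proof}
Divide the middle third of each interval into $|Q|$ equal pieces. Give distinct pieces to the members assigned to that interval, in the order prescribed by $L_i$. Each member of $Q\setminus F$ now has its own box, of volume at least $(3|Q|)^{-k}\prod_i\lambda_i$. It suffices that each box receive an alternative of the right kind. A union bound gives the result.
\end{proof}

\begin{lemma}
Let $H$ be a nonempty initial segment of a menu $Q$ in a direction $d$. With high probability the following is true. If the first $|H|$ alternatives of $A_n$ in direction $d$ form a copy of $H$, then they extend to a copy of $Q$ whose other members are deep.
\end{lemma}

\begin{proof}
Suppose without loss of generality that $d$ lists alternatives by increasing first score. Condition on the first $|H|$ alternatives. With high probability their first scores are below $1/2$, and in every other coordinate they cut $(0,1)$ into intervals of length at least $1/\log n$. The remaining alternatives are independent, and uniform on the part of the cube beyond them in the first coordinate. All boxes in the proof of Lemma 2 lie in this part, so each is at least as likely to be hit as before. Hence that proof applies with $\lambda_i=1/\log n$. Its failure probability tends to zero, and the new members have $v\geq(3\log n)^{-k}$.
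\end{proof}

\section{Revelation of Ties}

From now on $c$ satisfies $\beta$. Two distinct members of $A$ are \emph{tied in $A$} if both belong to $c(S)$ for some $S\subseteq A$. The connected components of this relation are the \emph{blocks} of $A$. When alternatives are added to a menu, the block of a given alternative can only grow.

\begin{lemma}
For every menu $A$, the set $c(A)$ is a block.
\end{lemma}

\begin{proof}
Any two members of $c(A)$ are tied in $A$. By $\beta$, any alternative tied with a member of $c(A)$ belongs to $c(A)$.
\end{proof}

Ties also reveal a grouping of kinds. A kind is \emph{active} if it occurs in a nonsingleton choice set of some menu. Two active kinds are \emph{linked} if they occur in a common choice set. The connected components of the active kinds under this relation are the \emph{categories} of $c$. Every nonsingleton block is contained in $A[\Gamma]$ for a single category $\Gamma$.

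An alternative of $A_n$ is a \emph{stray} if its kind is active and its block contains no central alternative. I call $A_n$ \emph{regular} if three conditions hold:
\begin{itemize}
\item every kind has at least $\sqrt n$ central alternatives;
\item no deep alternative is a stray;
\item for each category $\Gamma$, the central members of $A_n[\Gamma]$ lie in one block.
\end{itemize}
In a regular menu I call the latter block the \emph{main block} of $\Gamma$. It consists of $A_n[\Gamma]$ with its strays removed.

\begin{lemma}
Given its kind and scores, an alternative $x$ of $A_n$ is a stray with probability at most $Ce^{-anv(x)}$. The expected number of strays is $O((\log n)^{k-1})$. The menu $A_n$ is regular with probability $1-O(n^{-2})$.
\end{lemma}

\begin{proof}
Fix distinct alternatives $x$ and $z$ of the same active kind, with $z$ central, and add $m$ random alternatives. I claim that
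\begin{equation}\label{clone}
\Pr(x\text{ and }z\text{ lie in different blocks})\leq Ce^{-amv(x)}.
\end{equation}
For this kind, fix a menu $P$ with distinct $p,q\in c(P)$, where $p$ has that kind. Form $Q$ by replacing $p$ with $x$ and $z$, placed next to each other in every order and ranked as their scores require. There are only $2^k$ possibilities for $Q$. Both $Q\setminus\{x\}$ and $Q\setminus\{z\}$ are copies of $P$, so $x$ and $z$ are both tied with $q$ in $Q$. No member of $Q$ lies between $x$ and $z$ in any order. The two outer intervals in coordinate $i$ have length at least $\min(m_i(x),1/3)\geq\frac23m_i(x)$. Lemma 2 gives (\ref{clone}).

To bound the probability that $x$ is a stray, split the other alternatives into two halves. The first half contains a central alternative of the kind of $x$, except with probability $Ce^{-an}$. Apply (\ref{clone}) with the second half. The expected number of strays then follows from Lemma 1(a).

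The first condition for regularity fails with exponentially small probability. By (\ref{clone}), except with probability $Cn^2e^{-a(\log n)^2}$, every deep alternative of an active kind shares a block with every central alternative of that kind. Central alternatives are deep when $n$ is large. Finally, fix for each linked pair of kinds a menu that witnesses the link. By Lemma 2 with $F=\varnothing$, except with probability $Ce^{-an}$, each of these finitely many menus has a copy made of central alternatives. These copies join the blocks of linked kinds.
\end{proof}

Alternatives near an end of some ranking may well be strays. The next lemma shows that they are nevertheless unlikely to be part of a small nonsingleton choice set.

\begin{lemma}
Fix $t$. With high probability $A_n$ is regular and has the following property. If $c(A_n)$ has at least two members and contains a $t$-extreme alternative, then it is a main block.
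\end{lemma}

\begin{proof}
Consider a direction $d$ and a menu $H$ with at most $t$ members. Suppose that some menu begins with a copy of $H$ in direction $d$, and that its choice set contains both the last member of this copy and an alternative outside the copy. In that case fix one such menu $Q_{d,H}$. Up to copies there are finitely many pairs $(d,H)$. So with high probability $A_n$ is regular and the conclusion of Lemma 3 holds for all the menus $Q_{d,H}$.

Now suppose that $c(A_n)$ has at least two members, and that its first member $x$ in direction $d$ has position at most $t$. Let $H$ be the initial segment of $A_n$ ending at $x$. The menu $A_n$ itself shows that $Q_{d,H}$ was defined. Hence $x$ is tied with a deep alternative, and its block is a main block. This block is $c(A_n)$ by Lemma 4.
\end{proof}

\section{Classification}

In a regular menu, Lemma 4 leaves three possibilities. The choice set is a singleton, a main block, or a set of two or more strays. Let $p_n$ be the probability that $c(A_n)$ consists of two or more strays.

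I will show that $p_n$ is small for most $n$. As in Lubell's (1966) proof of Sperner's theorem, I count along a random increasing chain. Here the chain is one of menus. Its new alternatives are inserted at a prescribed position in one ranking, which leaves the distribution of each menu unchanged.

\begin{lemma}
For every $\delta>0$, the number of $n\in(N,2N]$ with $p_n\geq\delta$ is $O(N^{1-1/k}(\log N)^{4k+3})$.
\end{lemma}

\begin{proof}
Let $N$ be large, and put
\[
K=(\log N)^k,\qquad \ell=\lceil N^{1-1/k}(\log N)^3\rceil,\qquad \eta=\frac{\delta}{4k},\qquad r=\lceil 2K^2\ell/\eta\rceil .
\]
Then $\ell\leq r\leq N/2$. Call an alternative \emph{small} in a menu if its kind is active and its block has at most $K$ members. It is then small in every submenu containing it. For $N/2\leq n\leq2N$, a small alternative of a regular $A_n$ is a stray. Therefore, by Lemma 5,
\begin{equation}\label{small}
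\mathbb{E}\,\#\{\text{small alternatives of }A_n\}\leq K\qquad(N/2\leq n\leq 2N).
\end{equation}

\emph{Step 1: locating a chosen alternative.} Let $n\in(N,2N]$. With high probability $A_n$ is regular and has at most $K$ strays. An alternative that is not deep has $\mu(x)<((\log n)^2/n)^{1/k}$. By Lemma 1(c), with high probability all such alternatives are $\ell$-extreme. Hence, if $p_n\geq\delta$, then with probability at least $\delta/2$ the choice set has between $2$ and $K$ members and contains an $\ell$-extreme alternative.

There are $2k$ directions. So there are a direction $d$ and a set $M$, comprising at least a fraction $1/(2k)$ of the sizes to be counted, with the following property. For each $n\in M$, with probability at least $\eta$, we have $2\leq|c(A_n)|\leq K$ and some chosen alternative has position at most $\ell$ in direction $d$. Positions will now refer to $d$ unless stated otherwise.

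Let $U_{n,j}$ be the event that $|c(A_n)|\leq K$ and that $c(A_n)$ contains both the alternative at position $j$ and an earlier one. Let $V_{n,j}$ be the event that $|c(A_n)|\leq K$ and that $c(A_n)$ contains both the alternative at position $j$ and one at a position greater than $r$. Two chosen alternatives, one of them among the first $\ell$, are either both among the first $r$ or not. Thus
\begin{equation}\label{UV}
\eta\leq\sum_{j\leq r}\Pr(U_{n,j})+\sum_{j\leq\ell}\Pr(V_{n,j})\qquad(n\in M).
\end{equation}

\emph{Step 2: a growing menu.} Fix $j\leq r$. Start with a random menu $B_N$. For $n=N+1,\dots,2N$, form $B_n$ by adding an alternative $y_n$ with kind drawn from $\pi$. Insert it into each of the $k$ orders at an independent uniform position, with one exception: if $n\in M$, insert it at position $j$ in direction $d$.

Condition on all the insertion positions in direction $d$, and list $B_n$ in that direction. The kinds are independent with law $\pi$, and the other $k-1$ orders are independent uniform permutations. Hence, even under this conditioning, $B_n$ is distributed as a copy of $A_n$. I may therefore compute the probabilities in (\ref{UV}) using $B_n$.

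Say that $x$ is \emph{paired} at time $n\in M$ if $x\neq y_n$, both $x$ and $y_n$ belong to $c(B_n)$, and $|c(B_n)|\leq K$. Any given $x$ is paired at most $K$ times. Indeed, at the last such time its block is $c(B_n)$, and this block contains all the distinct alternatives with which it has been paired. Moreover, if $x$ is paired at time $n$, then it is small at that time and at all earlier times at which it is present.

Call an alternative \emph{ordinary} if it is not one of the $y_n$ with $n\in M$. For $n\notin M$, the position of $y_n$ is uniform and independent of the copy type of $B_n$. By (\ref{small}), $y_n$ is then small in $B_n$ with probability at most $K/n$. Adding the members of $B_N$, the expected number of ordinary alternatives that are small when they first appear is at most $2K$.

\emph{Step 3: the events $U_{n,j}$.} Positions never decrease as the menu grows, so every alternative ahead of position $j$ is ordinary. Hence $U_{n,j}$, for $n\in M$, implies that an ordinary alternative is paired at time $n$. Consequently
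\begin{equation}\label{U}
\sum_{n\in M}\Pr(U_{n,j})\leq2K^2.
\end{equation}

\emph{Step 4: the events $V_{n,j}$.} Let $e_n(s)$ be the probability that the alternative at position $s$ of $A_n$ is small. For $n\in(N,2N]$ and $1\leq s\leq r+1$, delete the first $r+1-s$ and the last $s-1$ alternatives of $A_n$. What remains is distributed as a copy of $A_{n-r}$, and the alternative formerly at position $r+1$ is now at position $s$. Thus $e_n(r+1)\leq e_{n-r}(s)$. Summing over $s$ and using (\ref{small}) gives $e_n(r+1)\leq K/r$.

Suppose that $V_{n,j}$ occurs with $n\in M$. Then some $x$ beyond position $r$ is paired at time $n$. If $x$ is not ordinary, it entered at position $j\leq r$ and was small when it first reached position $r+1$. That time is determined by the insertion positions in direction $d$. By Step 2, each of the $|M|$ alternatives that are not ordinary has this property with probability at most $K/r$. Consequently
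\begin{equation}\label{V}
\sum_{n\in M}\Pr(V_{n,j})\leq K\Big(2K+\frac{K|M|}{r}\Big).
\end{equation}

To finish, sum (\ref{UV}) over $n\in M$ and use (\ref{U}) and (\ref{V}):
\[
\eta|M|\leq2K^2r+2K^2\ell+\frac{K^2\ell}{r}|M|\leq4K^2r+\frac{\eta}{2}|M|.
\]
Hence $|M|\leq8K^2r/\eta=O(K^4\ell)$, as required.
\end{proof}

The main result now follows.

\begin{theorem}
Fix $k$, $\Theta$ and $\pi$, and let $c$ be a rule satisfying $\beta$. For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a set $E$ of menu sizes such that, for every $n\geq2$ outside $E$, one of the following holds with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] $c(A_n)$ is a single alternative;
\item[(ii)] for some category $\Gamma$, the set $c(A_n)$ is obtained from $A_n[\Gamma]$ by vetoing at most $C_\varepsilon(\log n)^{k-1}$ alternatives.
\end{enumerate}
If $k=1$, then $E$ is empty. If $k\geq2$, then
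\[
|E\cap[1,N]|=O\big(N^{1-1/k}(\log N)^{4k+3}\big).
\]
For $n\in E$ the same conclusion holds once a third possibility is added:
\begin{enumerate}
\item[(iii)] $|c(A_n)|\leq C_\varepsilon(\log n)^{k-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma 5 and Markov's inequality, there are $C_\varepsilon$ and $n_0$ such that, for $n\geq n_0$, with probability at least $1-\varepsilon/2$, the menu is regular and has at most $C_\varepsilon(\log n)^{k-1}$ strays. On this event a main block satisfies (ii), and a set of strays satisfies (iii). Sizes below $n_0$ are covered by increasing $C_\varepsilon$, because a nonsingleton choice set always lies in one category. So I can take
\[
E=\{n\geq n_0:p_n\geq\varepsilon/2\}.
\]
For $k\geq2$, sum Lemma 7 over dyadic intervals to obtain the stated bound.

Let $k=1$, so that $v=\mu$. By Lemma 5, the expected number of strays with $\mu(x)\geq u/n$ is at most $Ce^{-au}$. By Lemma 1(c), all strays are therefore $t$-extreme except with probability $Ce^{-au}+2u/t$. Lemma 6 gives $\limsup p_n\leq Ce^{-au}+2u/t$ for all $u$ and $t$. Hence $p_n\to0$, and $E$ is empty when $n_0$ is large enough.
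\end{proof}

Nothing more can be said about case (i), since every single-valued rule satisfies $\beta$. To see that the bounds are of the right size, I need two known results. Say that $x$ \emph{dominates} $y$ if $x$ is above $y$ in all $k$ orders.\bigskip

\noindent\textbf{Fact 1:} (Bai et al., 1998) For $k\geq2$, the number of alternatives in $A_n$ that dominate no other has mean asymptotic to $(\log n)^{k-1}/(k-1)!$ and variance $O((\log n)^{k-1})$.\bigskip

\noindent\textbf{Fact 2:} (Spielman and B\'{o}na, 2000) There is an infinite sequence of finite permutations, none of which contains another as a pattern.

\begin{theorem}
Suppose there is one kind.
\begin{enumerate}
\item[(a)] For every $k\geq1$, some rule satisfies $\beta$, $\gamma$ and NBC, and has
\[
\frac{|A_n\setminus c(A_n)|}{(\log n)^{k-1}}\to\frac1{(k-1)!}\quad\text{in probability.}
\]
\item[(b)] For every $k\geq2$, there are a rule satisfying $\beta$ and integers $N_h\to\infty$ such that $\Pr(|c(A_n)|=2)\geq1-1/h$ whenever
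\[
N_h\leq n\leq N_h+N_h^{1-1/k}/\log N_h.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D(A)$ be the set of members of $A$ that dominate some other member, and let $b(A)$ be the $L_1$-best member. Put $c(A)=D(A)$ if $b(A)\in D(A)$, and $c(A)=\{b(A)\}$ otherwise. Then $b(A)$ is always chosen, and it is the only choice from a pair. This gives NBC.

For $\beta$, let $A\subseteq B$, let $x,y\in c(A)$ be distinct, and let $y\in c(B)$. Then $x,y\in D(A)\subseteq D(B)$. Since $c(B)$ meets $D(B)$, it equals $D(B)$, and so it contains $x$.

For $\gamma$, let $x\in c(A)\cap c(B)$, and suppose that $b(A\cup B)=b(A)$. If $b(A)\in D(A)$, then $x\in D(A)\subseteq D(A\cup B)=c(A\cup B)$. Otherwise $x=b(A\cup B)$, which is chosen.

If $k=1$, exactly one alternative is rejected. Let $k\geq2$. Given the last $k-1$ scores of $b(A_n)$, it dominates each other alternative independently, with probability equal to their product. Hence $b(A_n)\in D(A_n)$ with high probability. Fact 1 and Chebyshev's inequality complete the argument.

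(b) A permutation describes a pair of linear orders $L_1,L_2$. Setting $L_i=L_1$ for $i>2$, Fact 2 gives nonempty menus $S_1,S_2,\dots$, none of which contains a copy of another. Form $T_h$ by adding to $S_h$ two alternatives that are below all of $S_h$ in every order, and that $L_1$ and $L_2$ rank oppositely. Call these two the \emph{bottom pair}.

For $t\geq1$ put $(b_{t1},\dots,b_{tk})=(4^t,4^{-t},1,\dots,1)$, and define boxes
\[
O_t=\prod_i(0,b_{ti}],\qquad I_t=\prod_i\big[\tfrac12b_{ti},\tfrac34b_{ti}\big].
\]
Each $O_t$ has volume one. For $t\neq t'$, the set $O_t\cap O_{t'}$ has volume $4^{-|t-t'|}$, and $I_t\cap O_{t'}=\varnothing$.

I will choose integers $\tau_h$ and $N_h$ below. Write $\rho_h=N_h^{1-1/k}$, and call $[N_h,N_h+\rho_h/\log N_h]$ the $h$th \emph{window}. The windows will be disjoint and increasing, with $\log N_h\geq4^{\tau_h+1}$. In a menu whose size is in the $h$th window, \emph{locate} each alternative at the vector of its positions from the top of $L_1,\dots,L_k$, divided by $\rho_h$. Call $t\leq\tau_h$ \emph{good} if the alternatives located in $O_t$ all lie in $I_t$ and form a copy of $T_h$. If some $t$ is good, choose the bottom pair of the copy for the least good $t$. In every other menu choose the $L_1$-best alternative.

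To check $\beta$, suppose that $A\subseteq B$, $|c(A)|=2$ and $x\in c(A)\cap c(B)$. Since $x$ is not $L_1$-best in $B$, both choice sets are bottom pairs. Let $|A|$ and $|B|$ lie in windows $g$ and $h$, and let $t$ and $t'$ be their least good indices. In $A$, a copy of $S_g$ dominates $x$. In $B$, every alternative dominating $x$ is located in $O_{t'}$, so these alternatives form exactly a copy of $S_h$. Hence $g=h$.

It follows that, in passing from $A$ to $B$, each coordinate of a location increases by at most $1/\log N_h\leq4^{-\tau_h}/4$. So the copy of $T_h$ located in $I_t$ in $A$ is located in $O_t$ in $B$. In particular $x$ is located in $O_t\cap I_{t'}$ in $B$, which forces $t=t'$. The copy used for $A$ is then contained in the copy used for $B$. The two have the same size, so they coincide and $c(A)=c(B)$. This proves $\beta$.

It remains to choose the parameters. Fix $h$ and $\tau_h$, and let $N_h\to\infty$, with $n$ anywhere in the window. We have $n(\rho_h/n)^k\to1$. Therefore the points $(n(1-x_i)/\rho_h)_{i\leq k}$ converge on bounded sets to a Poisson process of unit intensity. Since $\rho_h\to\infty$, the law of large numbers shows that the locations have the same limit. The boundaries of the boxes have volume zero, so the probability that some $t$ is good converges to its value for the Poisson process.

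For that process, each $t$ is good with the same probability $q_h>0$, because the boxes differ by coordinatewise rescalings that preserve volume. Two distinct indices are both good with probability $q_h^2\exp(4^{-|t-t'|})$: the boxes $I_t$ and $I_{t'}$ are disjoint, and the two regions required to be empty overlap in $O_t\cap O_{t'}$. So the number of good indices has mean $q_h\tau_h$ and variance $O(\tau_h)$. By Chebyshev's inequality, I can choose $\tau_h$ so that there is no good index with probability less than $1/(2h)$. Then I choose $N_h$ large enough to meet the earlier requirements and to keep this probability below $1/h$ throughout the window.
\end{proof}

For the rule in (b), the set $E$ of Theorem 1 must contain all but finitely many windows, whatever $\varepsilon<1$ and $C_\varepsilon$ are. The exponent $1-1/k$ is therefore optimal.

\section{Stronger Conditions}

Theorem 2(a) shows that adding $\gamma$ and NBC to $\beta$ does not reduce the order of the number of vetoes. Strengthening $\beta$ to $\beta^+$ does. Call a rule \emph{dictatorial} if it always chooses just the first alternative in one fixed direction. This includes inverse dictatorships.

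\begin{theorem}
Fix $k$, $\Theta$ and $\pi$, and let $c$ be a rule satisfying $\beta^+$. There is a weak order $R$ on $\Theta$ such that $c(A)\subseteq\max(A,R)$ for every menu $A$. For every $\varepsilon>0$ there is a number $t$ such that, for every $n$, one of the following holds with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] $c(A_n)$ is a single alternative, which is the first of its kind in some direction;
\item[(ii)] $c(A_n)$ is obtained from $\max(A_n,R)$ by vetoing at most $t$ alternatives.
\end{enumerate}
If there is one kind and $c$ is not dictatorial, then case (i) can be omitted.
\end{theorem}

\begin{proof}
Define $\theta R\theta'$ if an alternative of kind $\theta$ is chosen from some menu containing an alternative of kind $\theta'$. Pairs show that $R$ is complete, and $c(A)\subseteq\max(A,R)$ by definition.

For transitivity I adapt the argument of Bordes (1976). Let $x$ of kind $\theta$ be chosen from $P$, which contains $y$ of kind $\theta'$. Let $y'$ of kind $\theta'$ be chosen from $P'$, which contains an alternative of kind $\theta''$. Take copies in which $y=y'$ is the only common member, and extend each order to $P\cup P'$. If $c(P\cup P')$ meets $P'$, then it contains $y$ by $\beta^+$. So it meets $P$ in any case, and contains $x$ by $\beta^+$. Hence $\theta R\theta''$.

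Write $x\to y$ if $x\in c(S)$ and $y\in S$ for some $S\subseteq A_n$. By $\beta^+$,
\begin{equation}\label{arrow}
x\to y\text{ and }y\in c(A_n)\quad\text{imply}\quad x\in c(A_n).
\end{equation}
Call $x$ \emph{enclosed} if $y\to x\to y'$ for some $y,y'\neq x$ that have the kind of $x$ and are not strays. Otherwise call $x$ \emph{exposed}.

\emph{Step 1: few alternatives are exposed.} Condition on $x$, and choose $i$ with $m_i(x)=\mu(x)$. In each coordinate the score of $x$ cuts $(0,1)$ into a shorter and a longer side. I look for two alternatives of the kind of $x$. The first, $y$, should be on the shorter side in coordinate $i$ and on the longer side in all others. The second, $y'$, should be on the side opposite to $y$ in every coordinate. The ordered pair $(y,x)$ is then a copy of $(x,y')$. So either $y\to x\to y'$ or $y'\to x\to y$.

Use Lemma 2 to find $y$ and $y'$ among half of the other alternatives, with $v(y)\geq a\mu(x)$ and $v(y')\geq aw(x)$. Then apply Lemma 5 to each of them together with the remaining half. An alternative that is not a stray in a submenu is not a stray in $A_n$. This gives
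\[
\Pr(x\text{ is exposed}\mid x)\leq Ce^{-an\mu(x)}+Ce^{-anw(x)}.
\]
The density of $\mu(x)$ is at most $2k$. So the expected number of exposed alternatives with $\mu(x)\geq u/n$ and $w(x)\geq n^{-1+1/(2k)}$ is at most $Ce^{-au}+o(1)$. Choose $u$ large, and then $t$ large. By Lemma 1(b) and (c), for large $n$, with probability at least $1-\varepsilon/2$, there are at most $t$ exposed alternatives and all of them are $t$-extreme.

I work on this event, intersected with finitely many events of high probability. These are the conclusion of Lemma 6, the conclusion of Lemma 3 for the finitely many menus used below, and the existence of a central copy of one fixed witness for each relation $\theta'R\theta$. The finitely many small $n$ are covered at the end by increasing $t$.

\emph{Step 2: several alternatives are chosen.} Let $x\in c(A_n)$ have kind $\theta$. If $x$ is exposed, then $c(A_n)$ is a main block by Lemma 6. If $x$ is enclosed, then by (\ref{arrow}) an alternative of kind $\theta$ that is not a stray is chosen, and again $c(A_n)$ is a main block. In particular, all central alternatives of kind $\theta$ are chosen.

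Let $\theta'$ be the kind of a member of $\max(A_n,R)$, so that $\theta'R\theta$. The central witness for this relation and (\ref{arrow}) show that an alternative of kind $\theta'$ is chosen. Thus $\theta'$ lies in the category of $\theta$, and all alternatives of kind $\theta'$ other than strays are chosen. By (\ref{arrow}), so are all enclosed alternatives of kind $\theta'$. Only exposed members of $\max(A_n,R)$ can be rejected, which gives (ii).

\emph{Step 3: one alternative is chosen.} Let $c(A_n)=\{x\}$. By (\ref{arrow}), no $y\neq x$ has $y\to x$. So $x$ is exposed, and has position at most $t$ in some direction $d$. Suppose that an alternative $z$ of the same kind precedes $x$ in this direction. Apply Lemma 3 to all menus with at most $t+1$ members. It provides an alternative $y$ after $x$ such that $(x,y)$ is a copy of $(z,x)$. Since $y\to x$ fails, $c(\{x,y\})=\{x\}$. Hence $c(\{z,x\})=\{z\}$ and $z\to x$, a contradiction. This gives (i).

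Finally, suppose that there is one kind and $c$ is not dictatorial. For each direction $d$, fix a menu $Q_d$ from which an alternative other than the first in direction $d$ is chosen. In Step 3, $x$ is first in $A_n$ in some direction $d$. By Lemma 3 it is the first member of a copy of $Q_d$. Then $y\to x$ for some $y\neq x$, so the case of Step 3 does not arise.
\end{proof}

The last sentence of Theorem 3 is a counterpart of the theorem of Wilson (1972). With one kind and both $\alpha$ and $\beta$, his result says that a rule is dictatorial in the present sense or never rejects anything. With $\beta^+$ alone, ``never rejects anything'' becomes ``typically vetoes boundedly many''. Example 1 shows that this change is needed.

Now return to $\beta$. Call a rule \emph{anonymous} if permuting $L_1,\dots,L_k$ does not change its choices.

\begin{theorem}
Suppose there is one kind and $k\geq2$ is fixed. If $c$ is anonymous and satisfies $\beta$, then $\Pr(c(A_n)=A_n)\to1$.
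\end{theorem}

\begin{proof}
Let $Q=\{z_1,\dots,z_k\}$, where $L_j$ lists $z_j,z_{j+1},\dots,z_{j-1}$, with indices modulo $k$. A cyclic shift of the alternatives only permutes the orders. Hence $c(Q)=Q$, and the one kind is active.

Condition on an alternative $x$ with $w(x)\geq n^{-1+1/(2k)}$, and choose $i$ with $m_i(x)=\mu(x)$. Identify $x$ with the $L_i$-best member of $Q$ if $x_i\geq1/2$, and with the $L_i$-worst member otherwise. Lemma 2 applies with $\lambda_i=1/2$ and $\lambda_j=m_j(x)$ for $j\neq i$. Except with probability $C\exp(-an^{1/(2k)})$, the alternative $x$ lies in a copy of $Q$ whose other members have $v\geq aw(x)$. For large $n$ these members are deep, and $x$ is tied with them.

By a union bound and Lemma 1(b), with high probability every alternative is tied with a deep one. If $A_n$ is also regular, it is a single block. Lemma 4 gives $c(A_n)=A_n$.
\end{proof}

\section{Conclusion}

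I have studied all rules that combine finitely many kinds and $k$ linear orders and satisfy Sen's $\beta$. On large uniformly random menus, apart from a sparse set of sizes, such a rule typically picks one alternative or shortlists a category and vetoes very few of its members. The number of vetoes is $O((\log n)^{k-1})$ under $\beta$ and bounded under $\beta^+$. In this sense the minimal compromise of V\'{a}zquez Corte (2020) displays the general form of multivalued choice under these axioms.

The results concern typical menus, with $k$ and the set of kinds fixed, and their constants depend on the rule. Lemma 7 relies on the independence of the rankings. I leave open whether the exceptional sizes remain sparse when preferences are correlated, and what happens when the number of preferences grows with the menu.

\end{document}
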